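# A short proof of asymptotic normality of posterior distributions in high-dimensional linear models

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of Ghosal's (1999) theorem that the posterior distribution in a linear model of growing dimension is asymptotically normal in the $L^1$ sense. A single sign test, analysed by Hoeffding's inequality, controls the whole tail of the posterior. What remains is a Taylor expansion on a ball of radius of order $p^{1/2}$, where $p$ is the dimension. The argument also removes a logarithm from the growth condition.

*Keywords:* Bernstein–von Mises theorem; high dimension; linear model; posterior distribution; sign test

## 1. Introduction

Suppose that the data follow the linear model

$$y_i=x_i^{\mathrm T}\beta+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

with known vectors $x_i\in\mathbb R^p$ and independent errors of known density $f$, and that $\beta$ is given a prior. Ghosal (1999, Theorem 2.1) proved that the posterior is asymptotically normal even if $p$ grows with $n$. He requires only second moments of the derivatives of $\log f$, so the errors need not have a mean and the likelihood may have many modes. The hard part is to show that the posterior neglects distant parameter values. Following Ibragimov and Has'minskii (1981), Ghosal combines Hellinger bounds, a lower bound for the marginal likelihood, and a subdivision of shells into cubes. This localizes the normalized parameter only to radius $p(\log p)^{1/2}$, and two further regions need separate estimates.

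The later proofs known to us use structure that is absent here. Bontemps (2011) takes the errors to be normal, and Belloni and Chernozhukov (2014) work with exponential families. The arguments of Katsevich (2023) and Brunel (2026) use log-concavity. Spokoiny (2013) treats general likelihoods by means of exponential moments and maximal inequalities for random fields. Several of these results allow faster growth of $p$, but they do not cover Ghosal's class of error densities. One could also localize the posterior by the general theory of Ghosal and van der Vaart (2007), which rests on tests against Hellinger balls and on covering numbers.

In this paper we replace the localization machinery by one explicit event: the design-weighted sum of the centred signs of the residuals is small. The event is likely under the true parameter, by a variance calculation. Signs are monotone, so under any alternative, near or far, the sum drifts in the direction of that alternative. Signs are bounded, so the drift makes the event exponentially unlikely. This leads directly to radius $p^{1/2}$, where the ratio of the likelihood to its normal approximation tends to one uniformly. We need no covering, no Hellinger calculation, no intermediate region for the likelihood and no separate bound for the marginal likelihood. The only result quoted is Hoeffding's inequality.

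The ingredients are classical. Combining a test with Fubini's theorem goes back to Le Cam and to Schwartz (1965). The closest argument is the fixed-dimensional one in van der Vaart (1998, Theorem 10.1 and Lemma 10.3), which applies Hoeffding's inequality to truncated scores for nearby alternatives and assumes a test for distant ones. For normal errors, Armagan *et al.* (2013) use a single least-squares test. Sign statistics in regression appear in Brown and Mood (1951) and underlie the regression quantiles of Koenker and Bassett (1978). Our Taylor expansion and determinant bound are Ghosal's, and are proved again below. Our contribution is the observation that one sign test handles all alternatives, with constants free of the dimension.

Section 2 contains the assumptions, the theorem and its derivation from three lemmas, which are proved in Section 3. Ghosal also mentions two extensions without detailed proof, to very slowly growing $p$ and to $f$ varying with $n$. We treat both, and show in Section 2.4 that each is false without a proviso. Appendix 1 concerns only error densities that flatten out as $n\to\infty$.

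We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\phi(\cdot\,;\mu,\Sigma)$ for the $N(\mu,\Sigma)$ density. The symbols $P$, $\mathrm E$, $O_p$ and $\to_p$ refer to the true parameter $\beta_0$. Inequalities are asserted for all large $n$. When $p=1$, read $\log p$ as $1$.

## 2. Main results

### 2.1. Set-up and assumptions

The design, the parameter space $\Theta$, the prior and $\beta_0$ may all depend on $n$. Let $A_n=\sum_i x_ix_i^{\mathrm T}$ be invertible, and put

$$v_i=A_n^{-1/2}x_i,\qquad \eta_n=\max_i\|v_i\|,\qquad \delta_n=\|A_n^{-1/2}\|.$$

Ghosal's assumptions are the following.

**(A1)** The function $h=\log f$ has three derivatives. For some $\delta>0$ and some function $H$, we have $|h'''(t)|\le H(z)$ whenever $|t-z|<\delta$. Both $H(\epsilon_1)$ and $h''(\epsilon_1)$ have finite second moments, and $\gamma=\mathrm E\,h'(\epsilon_1)^2=-\mathrm E\,h''(\epsilon_1)$ lies in $(0,\infty)$.

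**(A2)** For a constant $K>0$, the bound $\max_i|x_i^{\mathrm T}\beta|\le K$ holds at $\beta_0$ and throughout $\Theta$.

**(A3)** The prior has a probability density $\pi$, equal to zero outside $\Theta$, with $\pi(\beta_0)>\eta_0^p$ for a constant $\eta_0>0$. For every $C>0$,

$$|\log\pi(\beta)-\log\pi(\beta_0)|\le L_n(C)\|\beta-\beta_0\|\quad\text{if }\|\beta-\beta_0\|\le Cp(\log p)^{1/2}\delta_n .$$

**(A4)** For every $C>0$,

$$L_n(C)\delta_np(\log p)^{1/2}\to0,\qquad p^{3/2}(\log p)^{1/2}\eta_n\to0,\qquad \operatorname{tr}A_n=O(np).$$

We work with the parameter $u=A_n^{1/2}(\beta-\beta_0)$. Since $\sum_i v_iv_i^{\mathrm T}=I$,

$$\sum_i(v_i^{\mathrm T}u)^2=\|u\|^2,\qquad \sum_i\|v_i\|^2=p. \tag{2.1}$$

Let $z_i=y_i-x_i^{\mathrm T}\beta_0$ and $\Delta_n=-\sum_i h'(z_i)v_i$. As $f$ and $f'$ are integrable, $\mathrm E\,h'(z_i)=\int f'=0$, and so $\mathrm E\|\Delta_n\|^2=\gamma p$. For $u\in\mathbb R^p$ define

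$$Z_n(u)=\prod_i\frac{f(z_i-v_i^{\mathrm T}u)}{f(z_i)},\qquad \tilde Z_n(u)=e^{u^{\mathrm T}\Delta_n-\gamma\|u\|^2/2},\qquad w(u)=\frac{\pi(\beta_0+A_n^{-1/2}u)}{\pi(\beta_0)} .$$

The posterior density of $u$ is $\pi_n^*=wZ_n/\int wZ_n$. The denominator is positive, and is almost surely finite because its mean is $\int w$. On $U=\{w>0\}$, (A2) gives $|v_i^{\mathrm T}u|\le2K$ for all $i$. By (A3) and (A4), for every $C$,

$$\sup\{|\log w(u)|:\|u\|\le Cp(\log p)^{1/2}\}\to0. \tag{2.2}$$

Let $F$ be the distribution function of the errors. There are a point $a$ and a constant $\kappa>0$ such that

$$t\{F(a)-F(a-t)\}\ge\kappa t^2\qquad\text{for }|t|\le2K. \tag{2.3}$$

Indeed, $f=e^h$ is positive and continuous, so we may take $a=0$ and $\kappa=\min_{|z|\le2K}f(z)$. We keep $f$ fixed for now; Remark 2.3 lets it depend on $n$.

Finally, Ghosal's proof is carried out under the standing assumption that $\log n=O(\log p)$. We need only the weaker condition

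**(a)** $\log n=O(p\log p)$.

For smaller $p$, he suggests using $\{\|u\|\le n^{1/4}\}$ as the central region. That presupposes control of the prior on this region, and for us an upper bound is enough:

**(b)** $\sup\{w(u):\|u\|\le n^{1/4}\}\le e^{O(p)}$.

By (A3), condition (b) holds for every product of uniformly bounded densities. If both (a) and (b) are omitted, the theorem is false (Remark 2.2).

### 2.2. Statements of the results

**Theorem 2.1.** *Assume* (A1)–(A4), *and either* (a) *or* (b). *Then*

$$\int|\pi_n^*(u)-\phi(u;\gamma^{-1}\Delta_n,\gamma^{-1}I)|\,\mathrm du\to_p0. \tag{2.4}$$

The first lemma is the local expansion of the likelihood.

**Lemma 2.1.** *If $R=R_n\ge p^{1/2}$ and $R\eta_n\to0$, then*

$$\sup_{0<\|u\|\le R}\frac{|\log Z_n(u)-\log\tilde Z_n(u)|}{\|u\|^2}=O_p(R\eta_n).$$

The second is the sign test, which controls the likelihood everywhere else.

**Lemma 2.2.** *For every $R>0$ there is an event $G$ with $P(G^c)\le p/(\kappa R)^2$ such that*

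$$\mathrm E\{Z_n(u)1_G\}\le e^{-\kappa^2\|u\|^2/2}\qquad\text{for all }u\in U\text{ with }\|u\|\ge R.$$

The third involves only the prior.

**Lemma 2.3.** *For every fixed $c>0$, $\ \int w(u)e^{-c\|u\|^2}\mathrm du\le e^{O(p)}$.*

### 2.3. Proof of the main theorem

The normal density in (2.4) is $\phi_n=\tilde Z_n/J$, where

$$J=(2\pi/\gamma)^{p/2}e^{\|\Delta_n\|^2/(2\gamma)}\ge(2\pi/\gamma)^{p/2}.$$

Put $q=wZ_n/J$. Then $\pi_n^*=q/\int q$, so $\int|\pi_n^*-q|=|1-\int q|\le\int|q-\phi_n|$. Fix $M\ge1$ and let $R=Mp^{1/2}$. By the triangle inequality,

$$\frac12\int|\pi_n^*-\phi_n|\le\int|q-\phi_n|\le\sup_{\|u\|\le R}\Big|\frac{wZ_n}{\tilde Z_n}-1\Big|+\int_{\|u\|>R}\phi_n+\int_{\|u\|>R}q .$$

Call the three terms on the right $T_1,T_2,T_3$.

Since $R^3\eta_n\to0$, Lemma 2.1 and (2.2) give $T_1\to_p0$. By Markov's inequality,

$$\mathrm ET_2\le\frac{\gamma^{-2}\mathrm E\|\Delta_n\|^2+\gamma^{-1}p}{R^2}=\frac2{\gamma M^2}. \tag{2.5}$$

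By Fubini's theorem and Lemmas 2.2 and 2.3,

$$\mathrm E(T_31_G)\le\Big(\frac\gamma{2\pi}\Big)^{p/2}e^{-\kappa^2R^2/4}\int w(u)e^{-\kappa^2\|u\|^2/4}\,\mathrm du\le e^{(B-\kappa^2M^2/4)p}, \tag{2.6}$$

where $B$ depends on neither $n$ nor $M$. Hence, for every $\varepsilon>0$ and every $M$ with $\kappa^2M^2>4B$,

$$\limsup_{n\to\infty}P\Big(\int|\pi_n^*-\phi_n|>6\varepsilon\Big)\le\frac1{\kappa^2M^2}+\frac1\varepsilon\Big(\frac2{\gamma M^2}+e^{B-\kappa^2M^2/4}\Big).$$

Letting $M\to\infty$ completes the proof. □

### 2.4. Some remarks

Nothing in this subsection is used in the proof of Theorem 2.1. The theorem and (2.5) give a rate of concentration.

**Corollary 2.1.** *Under the assumptions of Theorem 2.1, if $M_n\to\infty$, the posterior probability of $\{\|\beta-\beta_0\|\le M_np^{1/2}\delta_n\}$ tends to one in probability.*

**Remark 2.1.** The proof gives more than is stated. It uses the second part of (A4) only through $p^{3/2}\eta_n\to0$, so the logarithm there can be deleted.

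Alternatively, if (A4) is kept and (a) holds, then (A2) can be dropped. Choose $\kappa$ so that (2.3) holds for $|t|\le1$. By monotonicity, the left-hand side of (2.3) is at least $\kappa|t|\min(|t|,1)$ for every $t$. With $r=\min(\|u\|,1/\eta_n)$, the mean in (3.1) below is then at least $\kappa r\|u\|$. For $R\le1/\eta_n$, the bound in Lemma 2.2 becomes $e^{-\kappa^2r^2/2}$. By (3.2), this adds at most $(\gamma/2\pi)^{p/2}n^p\exp\{-\kappa^2/(2\eta_n^2)\}$ to (2.6). The added term tends to zero because $\eta_n^2p\log n\to0$.

**Remark 2.2.** Condition (a) describes exactly the dimensions for which (A1)–(A4) alone suffice. If it fails, pass to a subsequence on which $p\log p=o(\log n)$, and choose $r$ with $p^2\log p=o(r^2)$ and $r^2=o(p\log n)$.

Take standard normal errors, $\beta_0=0$ and $\Theta=[-\frac12,\frac12]^p$. Let $x_i$ indicate membership of one of $p$ groups whose sizes differ by at most one. Spread half of the prior mass uniformly over $\Theta$, and half uniformly over the shell $\Gamma=\{r\le\|u\|\le2r\}$. Then (A1)–(A4) hold, with $L_n(C)=0$ for large $n$.

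Here $\pi_n^*\propto w\phi_n$ and $w\le1$ outside $\Gamma$, whereas

$$\int_\Gamma w\ge(\det A_n)^{1/2}\ge n^{p/3},\qquad \sup_\Gamma|\log\phi_n|=O_p(r^2)=o_p(p\log n).$$

Thus $\int_\Gamma\pi_n^*\to_p1$. But $\int_\Gamma\phi_n\to_p0$ by (2.5), so the distance in (2.4) tends to $2$.

**Remark 2.3.** Ghosal lets $f$ depend on $n$ under a uniform version of (A1), which he does not spell out. Suppose that $\delta$ is fixed, and that $\gamma$, $1/\gamma$ and the second moments in (A1) are bounded. Our proof then applies unchanged, provided (2.3) holds with $\kappa$ independent of $n$; the point $a$ may vary.

This is automatic if $\sup f$ stays away from zero, and in particular for every tight sequence of error laws. Indeed, the Cauchy–Schwarz inequality gives $|f^{1/2}(z)-f^{1/2}(a)|\le\frac12(\gamma|z-a|)^{1/2}$. So $f(a)\ge m$ implies $f\ge m/4$ within distance $m/\gamma$ of $a$, and (2.3) holds with $\kappa=(m/4)\min\{1,m/(2K\gamma)\}$.

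If $\sup f\to0$, the moment bounds alone do not imply (2.4). They hold for $f(z)\propto\exp\{\cos z-z^2/(2n^2)\}$. Take the design of Remark 2.2 with $p=\lfloor n^{1/5}\rfloor$, $\beta_0=0$ and the uniform prior on $[-8,8]^p$. Adding $2\pi$ to $\beta_1$ changes the log-likelihood by $O_p(n^{-1/2})$, uniformly on $\Theta$. The sets $\{|\beta_1|<1\}$ and $\{|\beta_1-2\pi|<1\}$ therefore receive asymptotically equal posterior mass, contrary to (2.4).

Some uniform identifiability is thus needed. In Ghosal's proof it enters as the Hellinger lower bound in his (3.14), used with a constant independent of $n$. Appendix 1 shows that this bound can take the place of (2.3), so no case covered by his proof is lost.

## 3. Proof of the lemmas

Throughout, $t_i=v_i^{\mathrm T}u$, so that $\sum_it_i^2=\|u\|^2$.

**Proof of Lemma 2.1.** For $g=h''$ or $g=H$, let $D_g=\sum_i\{g(z_i)-\mathrm Eg(z_i)\}v_iv_i^{\mathrm T}$. By independence and (2.1),

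$$\mathrm E\|D_g\|^2\le\mathrm E\operatorname{tr}D_g^2=\operatorname{var}\{g(z_1)\}\sum_i\|v_i\|^4\le\operatorname{var}\{g(z_1)\}\,p\eta_n^2 .$$

Hence $\|D_g\|=O_p(R\eta_n)$. If $\|u\|\le R$, then $|t_i|\le R\eta_n<\delta$, and Taylor's theorem gives

$$\big|h(z_i-t_i)-h(z_i)+t_ih'(z_i)-\tfrac12t_i^2h''(z_i)\big|\le\tfrac16R\eta_nH(z_i)t_i^2 .$$

Sum over $i$, using $\sum_ig(z_i)t_i^2=u^{\mathrm T}D_gu+\|u\|^2\mathrm Eg(z_1)$ and $\mathrm Eh''(z_1)=-\gamma$. This yields

$$|\log Z_n(u)-\log\tilde Z_n(u)|\le\Big[\tfrac12\|D_{h''}\|+\tfrac16R\eta_n\{\mathrm EH(z_1)+\|D_H\|\}\Big]\|u\|^2 .$$

The factor in square brackets does not involve $u$ and is $O_p(R\eta_n)$. □

**Proof of Lemma 2.2.** We use the inequality of Hoeffding (1963, Theorem 2): if independent random variables take values in intervals of lengths $\ell_i$, their sum falls below its mean by $x>0$ or more with probability at most $\exp(-2x^2/\sum_i\ell_i^2)$.

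Define

$$S=\sum_i\big(F(a)-1\{z_i\le a\}\big)v_i,\qquad G=\{\|S\|\le\kappa R/2\}.$$

Under $P$, the coefficients of the $v_i$ are independent and centred, with variance at most $1/4$. So $\mathrm E\|S\|^2\le p/4$, and Markov's inequality gives $P(G^c)\le p/(\kappa R)^2$.

Now fix $u\in U$ with $\|u\|\ge R$. Let $P_u$ be the law under which the $z_i$ are independent with densities $f(\cdot-t_i)$, so that $\mathrm E\{Z_n(u)1_G\}=P_u(G)$. Since $|t_i|\le2K$, (2.3) gives

$$\mathrm E_u(u^{\mathrm T}S)=\sum_it_i\{F(a)-F(a-t_i)\}\ge\kappa\|u\|^2. \tag{3.1}$$

On $G$, however, $u^{\mathrm T}S\le\kappa R\|u\|/2\le\kappa\|u\|^2/2$. The $i$th summand of $u^{\mathrm T}S$ lies in an interval of length $|t_i|$. Therefore

$$P_u(G)\le\exp\Big\{-\frac{2(\kappa\|u\|^2/2)^2}{\|u\|^2}\Big\}=e^{-\kappa^2\|u\|^2/2}.\qquad\square$$

**Proof of Lemma 2.3.** By (A3), (A4) and the arithmetic–geometric mean inequality,

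$$\int w=\frac{(\det A_n)^{1/2}}{\pi(\beta_0)}\le\Big(\frac{\operatorname{tr}A_n}{p\,\eta_0^2}\Big)^{p/2}\le n^p. \tag{3.2}$$

So the region $c\|u\|^2>p\log n$ contributes at most $1$ to the integral in the lemma. Its complement is a ball of radius $(p\log n/c)^{1/2}$, on which $w\le e^{O(p)}$. Under (a), this follows from (2.2), because the radius is $O\{p(\log p)^{1/2}\}$. Under (b), it holds because the radius is $o(n^{1/4})$: by (2.1), $p^4/n\le p^3\eta_n^2\to0$. The ball therefore contributes at most $e^{O(p)}\int e^{-c\|u\|^2}\mathrm du=e^{O(p)}$. □

## Appendix 1

This appendix is needed only if $f$ depends on $n$ and $\sup f$ is not bounded away from zero. It uses an envelope of the likelihood, in the manner of Wald (1949) and Wong and Shen (1995). Write $s=f^{1/2}$ and $\rho(t)=\int s(z)s(z-t)\,\mathrm dz$.

**Lemma A.1.** *Assume* (A1)–(A4) *and* (a), *with $\delta$ fixed and with $\gamma$, $1/\gamma$ and the second moments in* (A1) *bounded. In place of* (2.3), *suppose that $\rho(t)\le1-2\lambda t^2$ for $|t|\le2K$, with $\lambda>0$ fixed. Then* (2.4) *holds.*

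**Proof.** Since $\|s'\|_2=\gamma^{1/2}/2$, the function $\rho$ is Lipschitz uniformly in $n$. Hence $\rho(t)\le1-\lambda t^2$ for $|t|\le2K+1/n$. Put

$$\bar s(z)=s(z)+\int_{-1/n}^{1/n}|s'(z+\tau)|\,\mathrm d\tau,\qquad Y(u)=\prod_i\frac{\bar s(z_i-v_i^{\mathrm T}u)}{s(z_i)} .$$

Then $\|\bar s-s\|_2\le\gamma^{1/2}/n$. On $V=\{u:\max_i|t_i|\le2K+1/n\}$ we therefore have

$$\mathrm EY(u)\le\prod_i\{\rho(t_i)+\gamma^{1/2}/n\}\le\exp(\gamma^{1/2}-\lambda\|u\|^2).$$

By Markov's inequality, $\int_VY(u)e^{\lambda\|u\|^2/2}\mathrm du\le n^p$ with probability tending to one. We work on this event.

Let $u\in U$ with $\|u\|\ge1$, and let $\|u'-u\|\le1/n$. Since $\|v_i\|\le1$, we have $u'\in V$ and $Z_n^{1/2}(u)\le Y(u')$; also $\|u'\|\ge\|u\|/2$. The ball of such $u'$ has volume at least $n^{-2p}$, and integrating over it gives $Z_n^{1/2}(u)e^{\lambda\|u\|^2/8}\le n^{3p}$. Hence $Z_n(u)\le e^{-\lambda\|u\|^2/8}$ for all $u\in U$ with $\|u\|\ge r$, where $r^2=48p\log n/\lambda$.

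By (a) and (A4), $r\eta_n\to0$. Lemma 2.1 then shows that, with probability tending to one, $\log Z_n(u)\le\|\Delta_n\|\|u\|-3\gamma\|u\|^2/8$ for all $\|u\|\le r$. With $R=Mp^{1/2}$, the event $\|\Delta_n\|\le\gamma R/8$ has probability at least $1-64/(\gamma M^2)$. On the intersection $G$ of the three events,

$$Z_n(u)\le e^{-\min(\lambda/8,\,\gamma/4)\|u\|^2}\qquad\text{for all }u\in U\text{ with }\|u\|\ge R .$$

Section 2.3 now applies with this $G$ in place of the event of Lemma 2.2. □
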